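# The Range of Total Variation Reconstruction with Regularization Parameter-Maps: Fine-Grid Limit and Sharp Rates for Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much can be achieved by choosing the parameter-map in weighted total variation (TV) reconstruction. The setting is a quadratic data term, a bounded injective forward operator on $L^2$, and grids of $N^d$ pixels with $d=2$ or $3$. The size of the maps is unrestricted. We prove that an image is a strong limit of reconstructions as $N\to\infty$ if and only if its back-projected residual has mean zero and a nonnegative integral over each superlevel set of the image. One weight per pixel suffices. Nearest-neighbour TV therefore approximates the output of every regularizer that is nondecreasing in the absolute intensity differences, including nonlocal and nonconvex ones. For denoising, with bounded data of bounded variation and $C^2$ targets satisfying the condition, the worst-case error of the best map has exact order $N^{-1/3}$ for $d=2$ and $N^{-2/3}$ for $d=3$. The lower bound holds for a pair of quadratic polynomials, however the map is selected.

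## 1 Introduction

In a linear imaging problem one observes
$$z=Ax_{\rm true}+e,$$
where $A$ models the acquisition and $e$ is a measurement error. Weighted TV regularization estimates $x_{\rm true}$ by solving
$$\min_x\ \tfrac12\|Ax-z\|^2+\|\Lambda\nabla x\|_1. \tag{1}$$
The parameter-map $\Lambda$ assigns a nonnegative weight to each pixel and direction.

Kofler et al. [1] let a neural network compute $\Lambda$ from the data and train it through an unrolled solver for (1). They prove consistency of the unrolling for injective $A$ and report clear gains over scalar parameters. They also order several classes of maps by the best accuracy each can reach, suggest more elaborate networks, and ask to what degree a faulty map can introduce artefacts. These three points lead to one question: **for fixed data, which images does (1) produce as $\Lambda$ varies?** This set limits both what a better network can gain and what a bad one can do.

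In this work we identify the set in the limit of fine grids, for static images ($d=2$) and for volumes or image sequences ($d=3$). Every solution $u$ of (1) satisfies
$$\int A^*(z-Au)=0,\qquad \int_{\{u>t\}}A^*(z-Au)\ge0\quad\text{for all }t\in\mathbb R. \tag{2}$$
These elementary conditions make no reference to which pixels are neighbours. We show that they are nevertheless the only restriction that survives in the limit.

- For bounded injective $A$, the $L^2$-limits of solutions of (1) are exactly the images satisfying (2). Maps with the same weight in all directions suffice (Theorem 7).
- For denoising of data in $BV\cap L^\infty$, every $C^2$ image satisfying (2) is reached on the $N^d$ grid up to an error $O(N^{-(d-1)/3})$ (Theorem 9).
- This exponent is optimal. The lower bound also covers isotropic TV and every other regularizer that is nondecreasing in the absolute nearest-neighbour differences (Theorem 10).

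Our maps join distant regions of equal intensity by thin wires. Using $K$ grey levels costs a squared quantization error $K^{-2}$, while $K$ wires of unit length occupy a volume $KN^{1-d}$. The rate balances these two terms, and the lower bound shows that no map can avoid the wires.

Section 2 fixes notation and discusses earlier work. Section 3 constructs the maps, and Section 4 identifies the limit set. Section 5 treats denoising and artefacts, and Section 6 concludes.

## 2 Weighted Variational Regularization Models

### 2.1 Weighted Total Variation and Notation for the Parameter-Maps

Let $\Omega=(0,1)^d$. Grid sizes are always powers of two. We write $\mathcal G_N$ for the partition of $\Omega$ into pixels of side $1/N$, and $X_N\subset L^2(\Omega)$ for the real functions that are constant on each pixel. Two pixels are *adjacent* if they share a face, and they *touch* if their closures meet. Paths and connectedness refer to adjacency.

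The forward neighbour of $p$ in direction $i$ is $p+e_i$. We put $\nabla_ix(p)=x(p+e_i)-x(p)$, or $0$ if this neighbour does not exist. For $\Lambda^i(p)\ge0$ define
$$\mathrm{TV}_\Lambda(x)=\sum_{p\in\mathcal G_N}\sum_{i=1}^d\Lambda^i(p)|\nabla_ix(p)|.$$
We call $\Lambda$ *tied* if $\Lambda^1=\dots=\Lambda^d$. This is the most restrictive class of pixelwise maps in [1].

Let $A$ be a bounded injective linear operator from $L^2(\Omega)$ to a real Hilbert space $Z$. The reconstruction
$$S_N(z,\Lambda)=\operatorname*{argmin}_{x\in X_N}\ \tfrac12\|Ax-z\|^2+\mathrm{TV}_\Lambda(x)$$
is unique. It depends continuously on $\Lambda$ because the data term is strongly convex on $X_N$. Requiring $\Lambda>0$, as the networks in [1] do, therefore changes none of our approximation statements.

Norms without subscript are Hilbert space norms, and $C$ denotes absolute constants.

### 2.2 Admissible Images

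Write $r_u=A^*(z-Au)$. We call $u\in L^2(\Omega)$ *admissible*, and write $u\in\mathcal C(z)$, if (2) holds. Equivalently,
$$\langle r_u,\phi(u)\rangle\ge0\quad\text{for every nondecreasing Lipschitz }\phi:\mathbb R\to\mathbb R. \tag{3}$$
Indeed, (2) gives (3) by the layer-cake formula. For the converse, take $\phi=\pm1$ and ramps converging to $\mathbf 1_{(t,\infty)}$.

We will also use the identity
$$\tfrac12\|Ax-z\|^2=\tfrac12\|A(x-u)\|^2-\langle r_u,x\rangle+\text{const}, \tag{4}$$
where the constant does not depend on $x$.

### 2.3 Related Literature on the Solutions of Weighted Problems

The closest study known to us is by Hintermüller, Papafitsoros and Rautenberg [2]. In one dimension, they compare the solutions of weighted TV and weighted fidelity models for affine data, and they recover piecewise constant signals with vanishing weights. Jalalzai [3] locates the jumps that a weight can create. More recently, Burger, Elvetun and Nielsen [4] and Elvetun and Nielsen [5] derive weights from the forward operator to recover particular piecewise constant sources. We know of no earlier description of the attainable set for $d\ge2$, nor of rates for approaching it.

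Several ingredients have a history. Testing with $\phi(u)$ is standard in the theory of completely accretive operators [6]. That thin stiff fibres create nonlocal effects is known from homogenization [7]. Camar-Eddine and Seppecher [8] showed that the Mosco closure of quadratic diffusion energies in dimension at least three consists of the Dirichlet forms. Theorem 7 is similar in spirit, but it concerns TV minimizers for given data and also holds in the plane. Our planar construction borrows the idea of the lakes of Wada, together with dyadic spanning trees of the kind used in [9].

## 3 Proposed Construction of the Parameter-Maps

A *labelling* is an integer-valued function on a grid. It is *regular* if its values on touching pixels differ by at most one. A regular labelling $\ell$ of $\mathcal G_K$ satisfies $\max\ell-\min\ell\le K-1$.

A labelling $v$ is a *chain* if its values form an integer interval, each level set $\{v=j\}$ is connected, and any two consecutive level sets contain a pair of adjacent pixels.

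We first turn a regular labelling of $\mathcal G_K$ into a chain on a finer grid $\mathcal G_{bK}$. To distinguish the two grids, we call the elements of $\mathcal G_K$ *cells*.

### 3.1 Chains for Static Images

In the plane, wires with different labels cannot cross. We therefore raise ridges along one tree and cut valleys along a second, disjoint tree.

**Lemma 1.** *Let $d=2$, $b\ge K\ge2$, and let $\ell$ be a regular labelling of $\mathcal G_K$. There is a chain $v$ on $\mathcal G_{bK}$ with $\min\ell\le v\le\max\ell$ and*
$$\sum_{p\in\mathcal G_{bK}}|v(p)-\ell(p)|\le CbK^3.$$

*Proof.* Rescale so that the cells are the unit squares of $[0,K]^2$. Distances are measured in the maximum norm. Put $n=K/2$. For $0\le a\le n$, let $\nu(a)$ be the largest $s\le\log_2n$ with $2^s\mid a$. The points $(2a,2a')$ are *even nodes* and the points $(2a+1,2a'+1)$ are *odd nodes*, both with *indices* $a,a'$. Each cell has one even and one odd node as opposite corners.

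*Step 1: two disjoint trees.* For $0\le a,a'<n$, draw arrows of length two from the two nodes with these indices:

- If $\nu(a)\ge\nu(a')$, the even node points up and the odd node points down.
- Otherwise, the even node points right and the odd node points left.

Even nodes on the top and right sides point along that side towards $(K,K)$. At the two roots $(K,K)$ and $(1,1)$ we use instead a degenerate arrow, consisting of the node alone. All arrows stay in the square. Following them from its two corners gives each cell an even route and an odd route, ending with the respective degenerate arrow.

An even and an odd arrow could meet only if their tails had the same indices and their directions were perpendicular. The rule excludes this, so their distance is at least $1$.

The *order* of an arrow is $\max(\nu(a),\nu(a'))$ at its tail. There are at most $CK^22^{-s}$ arrows of order $s$. Each arrow preserves an index attaining this maximum, so the order never decreases along a route. Both indices vary monotonically in unit steps. Before a route reaches an arrow of order $s<\log_2n$, neither index can have been a multiple of $2^{s+1}$. Hence
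$$\text{a route using an arrow of order }s\text{ starts within distance }C2^s\text{ of it.} \tag{5}$$
For $s=\log_2 n$ this is trivial.

*Step 2: the labelling.* For an even arrow $\gamma$, let $H(\gamma)$ be the largest label of a cell whose route uses $\gamma$. For an odd arrow, take the smallest such label. Thus $H$ is nondecreasing along even routes and nonincreasing along odd routes. With the integers $\Delta(p,\gamma)=b\operatorname{dist}(p,\gamma)$, define
$$g^+(p)=\max_{\gamma\text{ even}}\big(H(\gamma)-\Delta(p,\gamma)\big),\qquad g^-(p)=\min_{\gamma\text{ odd}}\big(H(\gamma)+\Delta(p,\gamma)\big).$$
For arrows $\gamma,\gamma'$ of opposite parity we have $\Delta(p,\gamma)+\Delta(p,\gamma')\ge b-1\ge\max\ell-\min\ell$. Hence $g^+\le g^-$, and we can set
$$v=\min(\max(\ell,g^+),g^-)=\max(\min(\ell,g^-),g^+).$$
The labellings $\ell$ and $g^\pm$ are regular on $\mathcal G_{bK}$, so $v$ is regular. Its values lie between $\min\ell$ and $\max\ell$.

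*Step 3: superlevel and sublevel sets are connected.* We join an arbitrary pixel $p$ to the pixel at $(K,K)$ by a path on which $v\ge v(p)$. The pixels touching an even arrow $\gamma$ form a connected set on which $v\ge H(\gamma)$, and these sets overlap for consecutive arrows. It is therefore enough to reach an even arrow with $H(\gamma)\ge v(p)$.

If $v(p)=g^+(p)$, walk to an arrow $\gamma$ attaining the maximum in $g^+(p)$, without increasing $\Delta(\cdot,\gamma)$. Along the way $v\ge g^+\ge v(p)$.

Otherwise $v(p)=\min(\ell(p),g^-(p))$. Walk inside the cell of $p$ to its even corner, monotonically in both coordinates. The distance to an odd arrow containing the opposite corner does not decrease. Every other odd arrow has $\Delta\ge b$ on the cell, and so does not affect $\min(\ell,g^-)$. Thus $v\ge\min(\ell,g^-)\ge v(p)$ along the walk. The arrow leaving the even corner has $H\ge\ell(p)\ge v(p)$.

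Hence every set $\{v\ge j\}$ is connected. Exchanging the parities and reversing the inequalities gives the same for $\{v\le j\}$.

*Step 4: level sets are connected.* Consider the square complex whose vertices are the pixel centres. For a value $j$ of $v$, let $P$ and $P'$ be the full subcomplexes on $\{v\ge j\}$ and $\{v\le j\}$. Both are connected. By regularity, every square of the complex lies in $P$ or in $P'$, so $P\cup P'$ is contractible. The Mayer–Vietoris sequence shows that $P\cap P'$ is connected, which means that $\{v=j\}$ is connected. Regularity gives the other two properties of a chain.

*Step 5: the cost.* We have $|v-\ell|\le(g^+-\ell)_++(\ell-g^-)_+$. Bound the two terms by the sums of the contributions of the individual arrows. An arrow $\gamma$ of order $s$ contributes only where $\Delta(p,\gamma)<K\le b$. There $|H(\gamma)-\ell(p)|\le C2^s$, by (5) and regularity. So it contributes at most $C2^s$ per pixel, and only on the at most $Cb2^s$ pixels with $\Delta(p,\gamma)\le C2^s$. The total is at most
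$$C\sum_{s\le\log_2n}K^22^{-s}\cdot b4^s\le CbK^3.\qquad\square$$

### 3.2 Chains for Dynamic Images

In three dimensions the wires can pass each other, and $K$ of them fit into a cell of side $O(\sqrt K)$.

**Lemma 2.** *Let $d=3$, $b\ge8\sqrt K$, and let $\ell$ be a regular labelling of $\mathcal G_K$. For each value $j$ of $\ell$, let $\mathcal S_j$ be a connected set of cells containing $\{\ell=j\}$. There is a chain $v$ on $\mathcal G_{bK}$ with the same values as $\ell$ and*
$$\sum_{p\in\mathcal G_{bK}}|v(p)-\ell(p)|\le Cb\sum_j\sum_{Q\in\mathcal S_j}|j-\ell(Q)|.$$

*Proof.* Give the pixels of a cell local coordinates in $\{0,\dots,b-1\}^3$. Put $n=\lceil\sqrt K\rceil$, so that $4n\le b$. Assign to the at most $K$ labels distinct triples $\alpha\in\{0,\dots,n-1\}^3$ whose sum is divisible by $n$. Any two entries of such a triple determine the third.

For the label $j$ with triple $\alpha$, let $\Gamma_j$ consist of three lines and two connecting pixels:
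$$4\alpha+(*,1,1),\quad 4\alpha+(1,*,3),\quad 4\alpha+(3,3,*),\quad 4\alpha+(1,1,2),\quad 4\alpha+(2,3,3).$$
A star means that the coordinate runs through the whole cell. The set $\Gamma_j$ is connected and has $3b+2$ pixels, and its copies in adjacent cells are adjacent. Pieces of different types are disjoint by their residues modulo $4$. Pieces of the same type meet only if two entries of the triples agree. So the sets $\Gamma_j$ are pairwise disjoint.

In each cell $Q$, paint $\Gamma_j$ with the label $j$ whenever $Q\in\mathcal S_j$ and $j\ne\ell(Q)$. The unpainted pixels keep the label $\ell(Q)$. This defines $v$ and gives the cost bound.

The unpainted part of each cell is connected, for the following reasons.

- The pixels with at most one odd coordinate are unpainted and form a connected set $F$.
- A pixel with exactly two odd coordinates is adjacent to $F$.
- If a pixel with three odd coordinates is adjacent to a pixel of $\Gamma_j$, it belongs to $\Gamma_j$. Hence, if it is unpainted, so are its neighbours in the cell, and these have two odd coordinates.

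In every cell of $\mathcal S_j$, the pixels labelled $j$ therefore form a connected set containing $\Gamma_j$. The label $j$ occurs nowhere else, so $\{v=j\}$ is connected. Finally, any two consecutive values of $\ell$ occur on some pair of adjacent cells, and the copies of $F$ in these cells are adjacent. $\square$

### 3.3 Obtaining the Parameter-Map from a Chain

Let $v$ be a chain on $\mathcal G_M$ and let $N=2M$. We regard the elements of $\mathcal G_M$ as *blocks* of $2^d$ pixels of $\mathcal G_N$. A pixel is *inner* if all its forward neighbours share its label. A block is a *corner block* if at least two of its forward neighbouring blocks have a label different from its own. The functionals
$$I(x)=\sum_{p\text{ inner}}\sum_i|\nabla_ix(p)|,\qquad J(x)=\sum_{p\text{ in a corner block}}\sum_i|\nabla_ix(p)|$$
are weighted TV functionals with tied maps. Let $Y_v$ be the space of images $c(v)$ with $c:\mathbb Z\to\mathbb R$. Note that $I$ vanishes on $Y_v$.

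**Lemma 3.** *Let $r\in L^2(\Omega)$ have mean zero. Put $W_j=\int_{\{v\ge j\}}r$, $W_j^-=\max(-W_j,0)$ and $m=\max_{B\in\mathcal G_M}\int_B|r|$. There is a tied map $\Lambda$ on $\mathcal G_N$ such that*

*(i) $\langle r,x\rangle\le\mathrm{TV}_\Lambda(x)$ for all $x\in X_N$;*

*(ii) for $y=c(v)$ with $c$ nondecreasing,*
$$\mathrm{TV}_\Lambda(y)-\langle r,y\rangle=2\sum_jW_j^-\big(c(j)-c(j-1)\big)+mJ(y).$$

*Moreover, every $x\in X_N$ satisfies*
$$\operatorname{dist}(x,Y_v)\le2I(x)+M^{-d/2}J(x). \tag{6}$$

*Proof.* Denote the pixels of a block $B$ by $B_s$, $s\in\{0,1\}^d$. For each pair of consecutive labels $j-1,j$, choose blocks $B$ and $B+e_i$ carrying them, in either order. Let $G_j(x)=\sum_l|\nabla_lx(B_{e_i})|$. With $k=\max v-\min v$, define the tied map $\Lambda$ by
$$\mathrm{TV}_\Lambda=(2+3k)\|r\|_1\,I+mJ+\sum_j|W_j|G_j.$$
Summation by parts gives
$$\langle r,c(v)\rangle=\sum_jW_j\big(c(j)-c(j-1)\big). \tag{7}$$
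The pixel $B_{e_i}$ has only one forward neighbour outside $B$, so $G_j(c(v))=|c(j)-c(j-1)|$. This proves (ii).

Now let $x\in X_N$. Every pixel $B_0$ is inner, and $B_{e_i}$ is inner if $B$ and $B+e_i$ have the same label. Since the level sets are connected,
$$|x(B_0)-x(B'_0)|\le I(x)\qquad\text{whenever }v(B)=v(B').$$
If $B$ is not a corner block, there is a direction $i$ such that all $B_s$ with $s_i=0$ are inner. Stepping forward from $B_0$, in direction $i$ last, gives $|x-x(B_0)|\le I(x)$ on $B$. On a corner block we have $|x-x(B_0)|\le J_B(x)$, where $J_B$ is the part of $J$ contributed by the pixels of $B$.

Let $a(j)$ be the value $x(B_0)$ for one fixed block with label $j$. We have shown that
$$|x-a(v)|\le2I(x)+\sum_{B\text{ corner}}J_B(x)\mathbf 1_B.$$
This gives (6), and also
$$\langle r,x-a(v)\rangle\le2\|r\|_1I(x)+mJ(x).$$
Passing through the two blocks chosen for $j-1,j$ gives $|a(j)-a(j-1)|\le G_j(x)+3I(x)$. Together with (7) and $|W_j|\le\|r\|_1$, this proves (i). $\square$

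## 4 Range Analysis of the Reconstruction Scheme

The results of this section use the following hypotheses.

**Assumption 4.**

(i) The dimension is $d=2$ or $d=3$.

(ii) The operator $A:L^2(\Omega)\to Z$ is linear, bounded and injective.

(iii) The data $z_N$ used on $\mathcal G_N$ converge weakly to $z$ in $Z$.

**Remark 5.** Condition (ii) is the function space version of the injectivity assumed in [1]. No bounded inverse is needed, so the Radon transform with complete data is covered. Condition (iii) allows $z_N=z$. For denoising it also allows independent centred Gaussian pixel noise of fixed variance, which converges weakly to zero almost surely.

We begin with necessity, which holds for a large class of regularizers.

**Proposition 6.** *Under Assumption 4 (ii)–(iii), the following hold.*

*(i) Let $X$ be $X_N$ or $L^2(\Omega)$. Suppose $\mathcal R:X\to(-\infty,\infty]$ satisfies $\mathcal R(\psi(x))\le\mathcal R(x)$ for all $x$ and all nondecreasing $1$-Lipschitz $\psi$. Then every local minimizer of $\frac12\|Ax-z\|^2+\mathcal R(x)$ on $X$ with finite energy lies in $\mathcal C(z)$. In particular, $S_N(z,\Lambda)\in\mathcal C(z)$.*

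*(ii) If $u_N\in\mathcal C(z_N)$ and $u_N\to u$ in $L^2$ along a subsequence, then $u\in\mathcal C(z)$.*

*Proof.* Let $\phi$ be as in (3). For small $\varepsilon>0$, the function $t\mapsto t-\varepsilon\phi(t)$ is nondecreasing and $1$-Lipschitz. Replacing a local minimizer $u$ by $u-\varepsilon\phi(u)$ therefore cannot decrease the data term. Differentiating at $\varepsilon=0$ gives (3). For (ii), the residuals converge weakly and $\phi(u_N)$ converges strongly, so (3) passes to the limit. $\square$

Our main result is the converse.

**Theorem 7.** *Let Assumption 4 hold and let $u\in L^2(\Omega)$. The following are equivalent.*

*(a) $u\in\mathcal C(z)$.*

*(b) There are strictly positive tied maps $\Lambda_N$ with $S_N(z_N,\Lambda_N)\to u$ in $L^2$.*

*(c) There are maps $\Lambda_N$ such that $u$ is an $L^2$-accumulation point of $S_N(z_N,\Lambda_N)$.*

*Proof.* Clearly (b) implies (c), and (c) implies (a) by Proposition 6. It remains to show that
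$$\omega(u)=\limsup_{N\to\infty}\ \inf_{\Lambda\text{ tied}}\|S_N(z_N,\Lambda)-u\|$$
vanishes on $\mathcal C(z)$. Since $\omega$ is $1$-Lipschitz, a dense subset suffices.

*Step 1: images with finitely many values are dense in $\mathcal C(z)$.* Let $u\in\mathcal C(z)$. Choose nondecreasing functions $\psi_n$ with finitely many values such that $u_n=\psi_n(u)\to u$. Choose positive $\alpha_n\to0$ with $\|u_n-u\|^2/\alpha_n\to0$. Write $\bar x$ for the mean of $x$. Let $x_n$ minimize
$$\|A(x-u)\|^2+\alpha_n\|x-\bar x\|^2$$
over the closed finite-dimensional cone of nondecreasing functions of $u_n$.

For $E=\{x_n>t\}$ and small $\varepsilon$, both $x_n\pm\varepsilon\mathbf 1_E$ belong to this cone. Hence
$$\int_Er_{x_n}=\int_Er_u+\alpha_n\int_E(x_n-\bar x_n).$$
Up to a null set, $E$ is empty, all of $\Omega$, or of the form $\{u>s\}$ or $\{u\ge s\}$. Both terms on the right are therefore nonnegative, and both vanish for $E=\Omega$. Thus $x_n\in\mathcal C(z)$.

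Comparison with $u_n$ gives $Ax_n\to Au$ and $\limsup\|x_n-\bar x_n\|\le\|u-\bar u\|$. Since $A1\ne0$, the sequence $x_n$ is bounded. By injectivity it converges weakly to $u$. The norm inequality then makes the convergence strong.

*Step 2: passing to a chain.* Let $u=\sum_{j=0}^kc_j\mathbf 1_{E_j}\in\mathcal C(z)$, where $c_0<\dots<c_k$ and the sets $E_j$ have positive measure and partition $\Omega$. For $1\le j\le k$ put $w_j=\int_{\{u\ge c_j\}}r_u\ge0$.

There are chains $v$ with values $0,\dots,k$ whose level sets approximate the $E_j$ arbitrarily well in measure. To see this, first approximate the partition by a labelling $\ell_0$ of some grid, with values in $\{0,\dots,k\}$. On a much finer grid $\mathcal G_K$, put
$$\ell(Q)=\min_{Q'}\big(\ell_0(Q')+|Q-Q'|_\infty\big),$$
with distance counted in cells. This labelling is regular, and it differs from $\ell_0$ only within $k$ cells of the faces of the first grid. Now apply Lemma 1, or Lemma 2 with $\mathcal S_j=\mathcal G_K$. For fixed $K$ we get $\|v-\ell\|_1=O(b^{1-d})$ as $b\to\infty$.

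For such a chain and data $z'$, let $y(v,z')=\sum_jc'_j\mathbf 1_{\{v=j\}}$, where $c'\in\mathbb R^{k+1}$ minimizes
$$\tfrac12\Big\|\sum_jc'_jA\mathbf 1_{\{v=j\}}-z'\Big\|^2+\sum_{j=1}^kw_j(c'_j-c'_{j-1}).$$
The normal equations say that $A^*(z'-Ay(v,z'))$ has mean zero and integral $w_j$ over $\{v\ge j\}$. With $E_j$ in place of $\{v=j\}$ and $z'=z$, they are solved by $c$. The Gram matrix is invertible by injectivity, so the solution depends continuously on the sets.

Given $\varepsilon>0$, we can thus fix $v$ such that $y=y(v,z)$ has strictly increasing coefficients and $\|y-u\|\le\varepsilon$. The data enter the normal equations through finitely many inner products. Hence $y_N=y(v,z_N)\to y$, and the coefficients of $y_N$ are increasing for large $N$.

*Step 3: realizing the chain.* For large $N$, regard the fixed $v$ as a chain on $\mathcal G_M$ with $M=N/2$. Its corner blocks lie along the faces of codimension two of a fixed grid, so $J(y_N)=O(N^{d-2})$.

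Apply Lemma 3 to $r=A^*(z_N-Ay_N)$. Here $W_j=w_j\ge0$, and $m=O(N^{-d/2})$ because these residuals are bounded in $L^2$. Define the tied map $\Lambda_N$ by
$$\mathrm{TV}_{\Lambda_N}=\mathrm{TV}_\Lambda+2I+M^{-d/2}J,$$
and let $x_N=S_N(z_N,\Lambda_N)$. We compare the energies of $x_N$ and $y_N$, using (4) at $y_N$ and all three assertions of Lemma 3. This gives
$$\tfrac12\|A(x_N-y_N)\|^2+\operatorname{dist}(x_N,Y_v)\le(m+M^{-d/2})J(y_N)=O(N^{d/2-2}).$$
The right side tends to zero because $d\le3$. The operator $A$ is bounded, and it is bounded below on the fixed finite-dimensional space $Y_v$. Hence $x_N-y_N\to0$, and $\omega(u)\le\varepsilon$. $\square$

**Corollary 8 (Best possible accuracy).** *Let Assumption 4 (i)–(ii) hold. For every $z\in Z$ and $x_{\rm true}\in L^2(\Omega)$,*
$$\inf_\Lambda\|S_N(z,\Lambda)-x_{\rm true}\|\ \ge\ \operatorname{dist}(x_{\rm true},\mathcal C(z)),$$
*and the left side converges to the right side as $N\to\infty$. This holds whether the infimum runs over all maps or over tied maps only. Every minimizer in Proposition 6 (i) is an $L^2$-limit of reconstructions with tied maps.*

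The ordering of the classes of pixelwise maps in [1] thus becomes an equality in the limit. The last statement of the corollary covers every regularizer that is nondecreasing in the absolute differences between arbitrary pairs of pixels, such as nonlocal TV and the Potts model.

## 5 Applications

### 5.1 Static and Dynamic Image Denoising

#### 5.1.1 Problem Formulation

Let $Z=L^2(\Omega)$, $A=\mathrm{Id}$ and $d\in\{2,3\}$. Then $S_N(z,\Lambda)$ depends on $z$ only through its pixel averages. We ask how closely an admissible image can be approached on a given grid.

#### 5.1.2 Results

**Theorem 9.** *Let $z\in BV(\Omega)\cap L^\infty(\Omega)$ and $u\in\mathcal C(z)\cap C^2(\overline\Omega)$. Suppose that $\|z\|_\infty$, $|Dz|(\Omega)$, $\|u\|_\infty$, $\|Du\|_\infty$ and $\|D^2u\|_\infty$ are at most $L$. Then*
$$\inf_{\Lambda\text{ tied}}\|S_N(z,\Lambda)-u\|\le CL\,N^{-(d-1)/3}.$$
*For $d=2$ it suffices that $u$ is Lipschitz, with no bound on $D^2u$.*

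*Proof.* By scaling, assume $L=1$. Let $K$ be the largest power of two with $256K^3\le N^{d-1}$. We may assume $K\ge2$, since otherwise $N$ is bounded and $\Lambda=0$ suffices. Put
$$M=N/2,\qquad b=M/K,\qquad h=4/K,\qquad r=z-u.$$
The condition on $b$ in Lemma 1 or Lemma 2 holds, and
$$M^{-d}bK^3\le C/K. \tag{8}$$

*Step 1: quantization.* Let $r_K$ be the cell average of $r$ on $\mathcal G_K$. The Poincaré inequality gives $\|r-r_K\|_1\le C/K$. The function $q=\lceil u/h\rceil$ takes at most two values, which are consecutive, on any two touching cells. Define
$$\ell(Q)=\max_Qq\ \text{ if }r_K(Q)\ge0,\qquad \ell(Q)=\min_Qq\ \text{ otherwise}.$$
Then $\ell$ is regular, $|\ell-q|\le1$ and $|h\ell-u|\le2h$. The choice of rounding ensures that
$$r_K\big(\mathbf 1_{\{\ell\ge j\}}-\mathbf 1_{\{q\ge j\}}\big)\ge0\quad\text{for all }j. \tag{9}$$

*Step 2: wiring.* We claim that there is a chain $v$ on $\mathcal G_M$ with
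$$\sum_{B\in\mathcal G_M}|v(B)-\ell(B)|\le CbK^3,\qquad\|v-\ell\|_\infty\le K. \tag{10}$$
For $d=2$ this is Lemma 1.

Let $d=3$. For each dyadic cube $R$ of side $\rho\ge1/K$ and each label $j$ occurring in $R$, choose a cell $Q(R,j)\subset R$ with that label. If $R$ has a parent $\hat R$, join $Q(R,j)$ to $Q(\hat R,j)$ by a path of at most $C\rho K$ cells, each touching the segment between the two centres. Let $\mathcal S_j$ be the union of these paths. It is connected and contains $\{\ell=j\}$.

At both ends of such a segment, $|u-hj|\le2h$. The bound on $D^2u$ gives $|u-hj|\le2h+C\rho^2$ along the segment. Hence $|j-\ell|\le C(1+\rho^2K)$ on the path. There are $\rho^{-3}$ cubes of side $\rho$, each containing at most $\rho K$ labels. Summing over dyadic $\rho\in[1/K,1]$,
$$\sum_j\sum_{Q\in\mathcal S_j}|j-\ell(Q)|\le C\sum_\rho\rho^{-3}(\rho K)^2(1+\rho^2K)\le CK^3.$$
Lemma 2 now gives (10).

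*Step 3: the error.* Let $y=hv$, take $\Lambda$ from Lemma 3 for the residual $r$, and put $x=S_N(z,\Lambda)$. By (4) and Lemma 3,
$$\tfrac12\|x-u\|^2\le\tfrac12\|y-u\|^2+2h\sum_jW_j^-+mJ(y). \tag{11}$$
We show that each term on the right is at most $CK^{-2}$.

By (8) and (10), $\|v-\ell\|_1\le C/K$ and $\|v-\ell\|^2\le C$. Thus $\|y-u\|\le Ch$.

Since $u$ is admissible, $\int_{\{q\ge j\}}r\ge0$ for all $j$. Together with (9), this gives
$$W_j\ge\int(r-r_K)\big(\mathbf 1_{\{\ell\ge j\}}-\mathbf 1_{\{q\ge j\}}\big)+\int r\big(\mathbf 1_{\{v\ge j\}}-\mathbf 1_{\{\ell\ge j\}}\big).$$
Using $|\ell-q|\le1$ and $|r|\le2$, we obtain
$$\sum_jW_j^-\le\|r-r_K\|_1+2\|v-\ell\|_1\le C/K.$$

Finally, $\ell$ has at most $3K^db^{d-2}\le3bK^3$ corner blocks in $\mathcal G_M$. Any other corner block of $v$ equals or is adjacent to a block where $v\ne\ell$. So $v$ has at most $CbK^3$ corner blocks. For adjacent blocks $B,B'$,
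$$|v(B)-v(B')|\le1+|v-\ell|(B)+|v-\ell|(B').$$
By (10), it follows that $J(y)\le ChbK^3$. Since $m\le2M^{-d}$, (8) gives $mJ(y)\le Ch/K$.

Hence (11) yields $\|x-u\|\le C/K\le CN^{-(d-1)/3}$. $\square$

No amount of smoothness improves this rate. For $\xi\in\Omega$ put
$$s=\xi_1-\tfrac12,\qquad u=s^2,\qquad z=s^2+s. \tag{12}$$
The residual $z-u=s$ is odd in $s$ and every $\phi(u)$ is even, so $u\in\mathcal C(z)$.

**Theorem 10.** *Let $u,z$ be given by (12) and let $N\ge4$. Every parameter-map $\Lambda$ satisfies*
$$\|S_N(z,\Lambda)-u\|\ge2^{-12}N^{-(d-1)/3}.$$
*The same bound holds for every local minimizer on $X_N$ of $\frac12\|x-z\|^2+\mathcal R(x)$, where $\mathcal R$ is any real-valued function of the numbers $|\nabla_ix(p)|$ that is nondecreasing in each of them.*

*Proof.* Let $x$ be such a minimizer and put $\delta=\|x-u\|$.

*Step 1: a test inequality.* Suppose $\varphi\in X_N$ satisfies $|\varphi|\le\frac14$ and $|\nabla_i\varphi(p)|\le|\nabla_ix(p)|$ for all $i,p$. Moving from $x$ towards $\varphi$ does not increase $\mathcal R$. Therefore
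$$\langle z-x,\varphi\rangle\le\langle z-x,x\rangle=\langle s,x-u\rangle+\langle u-x,u\rangle-\delta^2\le\tfrac34\delta.$$
Since $z-x=s+(u-x)$, it follows that
$$\langle s,\varphi\rangle\le\delta. \tag{13}$$

*Step 2: bands that cross the middle.* Split $\Omega$ into the left part $\{s<-\frac14\}$, the middle $\{|s|<\frac14\}$ and the right part $\{s>\frac14\}$. Each is a union of pixels. Divide $(\frac18,\frac14)$ into $n$ open *bands* of length $1/(8n)$.

Call a band $U$ *bridged* if a path of pixels with $x\in U$ joins the left part to the right part. Such a path has at least $N/2$ pixels in the middle, and on these $x-u\ge\frac1{16}$. Paths for different bands are disjoint. If $\beta$ bands are bridged, then
$$\delta^2\ge2^{-9}\beta N^{1-d}. \tag{14}$$

*Step 3: bands that do not.* Define $\tau(t)=\operatorname{dist}(t,\mathbb R\setminus U)$ for $t$ in an unbridged band $U$, and $\tau(t)=0$ for all other $t$. This function is $1$-Lipschitz and at most $\frac1{16}$, and
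$$\int_{\mathbb R}\tau=\frac{n-\beta}{256n^2}.$$
For each unbridged band $U$, put $\varphi=\tau(x)$ on those connected components of $\{x\in U\}$ that meet the right part. Put $\varphi=0$ everywhere else.

We check that $|\varphi(p)-\varphi(p')|\le|x(p)-x(p')|$ for adjacent pixels. If $x(p)$ and $x(p')$ lie in the same band, the pixels lie in the same component, and the inequality holds because $\tau$ is $1$-Lipschitz. Otherwise, both $\varphi(p)$ and $\varphi(p')$ lie between $0$ and $|x(p)-x(p')|$. So (13) applies.

We have $\varphi=\tau(x)$ on the right part. We have $\varphi=0$ on the left part, because the bands used are unbridged. In the middle, $0\le\varphi\le\tau(x)$ and $\tau(u)=0$. Thus
$$|\varphi-\tau(u)\mathbf 1_{\{s>1/4\}}|\le|x-u|\quad\text{on }\Omega.$$
Together with (13), this gives
$$\delta\ge\int_{1/4}^{1/2}s\,\tau(s^2)\,ds-\frac\delta2=\frac12\int_{\mathbb R}\tau-\frac\delta2,\qquad\text{so}\qquad\delta\ge\frac{n-\beta}{768n^2}. \tag{15}$$

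*Step 4: conclusion.* Take $n=\lceil N^{(d-1)/3}\rceil\le2N^{(d-1)/3}$. If $\beta\ge n/2$, then (14) gives $\delta\ge2^{-5}N^{-(d-1)/3}$. Otherwise (15) gives $\delta\ge1/(1536n)\ge2^{-12}N^{-(d-1)/3}$. $\square$

**Remark 11.** The proof also works for $d=1$, where the lower bound is a constant. Theorem 7 therefore fails in one dimension.

For $d=2,3$ the loss comes from locality. Let $\xi'$ be the mirror image of $\xi$ in $\{s=0\}$. The nonlocal regularizer $\frac14\int|x(\xi)-x(\xi')|\,d\xi$ soft-thresholds the odd part of the data at $\frac12$. For (12) it returns the pixel average of $u$, with error $O(1/N)$.

**Remark 12.** Theorem 7 needs large weights. Suppose $\Lambda\le\lambda N^{1-d}$, which corresponds to a continuum weight at most $\lambda$. For the pair (12), let $x=S_N(z,\Lambda)$, $\delta=\|x-u\|$ and $\tau(t)=\operatorname{dist}(t,\mathbb R\setminus(\frac18,\frac14))$. Let $\chi$ be the pixel average of the ramp that rises linearly from $0$ to $1$ across the middle. The function $\varphi=\chi\tau(x)$ satisfies
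$$\langle z-x,\varphi-x\rangle\le\mathrm{TV}_\Lambda(\varphi)-\mathrm{TV}_\Lambda(x)\le4\lambda\int_{\{|s|<1/4\}}\tau(x)\le64\lambda\delta^2.$$
The computations in (13) and (15) now give $2^{-9}\le\frac32\delta+64\lambda\delta^2$. Hence $\delta\ge C^{-1}(1+\lambda)^{-1/2}$ for all $N\ge4$.

### 5.2 Artefacts Caused by the Parameter-Map

Consider denoising again. Let $D,E\subset\Omega$ be disjoint sets of positive measure, with $z=0$ on $D$ and $z=1$ on $E$. Define
$$u=\frac{|E|}{|D|+|E|}\ \text{ on }D\cup E,\qquad u=z\ \text{ elsewhere}.$$
The residual has mean zero and is supported on a set where $u$ is constant. So $u$ is admissible, and Theorem 7 applies.

Take $D$ to be a small set of arbitrary shape inside a dark region, far from the bright object $E$. Suitable positive tied maps then insert this shape at almost full brightness and change $E$ only slightly. All remaining changes, including the wires, vanish in $L^2$ as $N\to\infty$. The form of problem (1) alone therefore does not confine artefacts to locally excessive or insufficient smoothing.

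## 6 Conclusion

For bounded injective operators in two and three dimensions, we have shown that the fine-grid range of weighted TV reconstruction is the set defined by (2). When the solver is run to convergence, no network for the parameter-map can leave this set. For denoising of bounded $BV$ data, its $C^2$ elements are approached at the sharp worst-case rate $N^{-(d-1)/3}$.

The analysis has limitations. The constructions use the target image, so they show what a map can express and say nothing about what a trained network will output. We have not treated non-injective operators, other data terms, or higher-order regularizers such as total generalized variation. Remark 12 shows that bounding the weights reduces the range. Describing the range under such a bound remains open, and would indicate how to constrain a network so that it cannot produce the artefacts of Section 5.2.
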